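\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\crefname{algocf}{Algorithm}{Algorithms}
\Crefname{algocf}{Algorithm}{Algorithms}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Sampling Words with Prescribed Letter Counts by Sequential Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

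\begin{document}
\maketitle

\begin{abstract}
Bodini and Durand sample a uniform word of length $n$ with prescribed letter counts $k_0\ge\dots\ge k_r$ by merging subwords along a Huffman tree.
For equal counts these merges write about $n\log_2^2r$ bits, and the authors ask whether a cost $O(n\log r)$ is possible.
We show that, over large alphabets, no sampler that works by sequential passes with a small memory can reach it.
Suppose that each pass reads only the two streams written by the previous one, that the word is printed in the last pass, that the memory is polylogarithmic in $n$ and that the expected time is polynomial.
Then every exact sampler makes on average at least $\frac14\log_2r-O(\log\log n)$ passes.
If moreover $\Lambda=\sum_jk_j\log_2^2(j+1)$ is of larger order than $n(\log\log n)^2$, it writes on average at least $(\frac18-o(1))\Lambda$ bits.
Under the same assumptions, the least number of bits written by a binary tree of merges is $(\frac12+o(1))\Lambda$; for equal counts, the Huffman assembly can thus be improved by a factor $2$, and no more, within this class.
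The lower bounds are unconditional, allow every encoding of the streams, and extend to approximate samplers.
They come from a bound on the entropy that a few passes can put into a word whose letter counts are fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix counts $k_0\ge\dots\ge k_r\ge1$ with sum $n$, where $r\ge1$, and let $\W(k)$ be the set of words that contain $k_j$ copies of the letter $j$ for each $j$.
When all the counts equal $1$, these words are the permutations of $n$ letters.
With logarithms in base two, we put
\[
\Ent=\lg|\W(k)|,\qquad\Lambda=\sum_{j=0}^rk_j\lg^2(j+1).
\]
The first quantity measures the randomness needed to draw a uniform word of $\W(k)$.
We shall see that the second one measures the data that must be moved when the storage is accessed sequentially.
For equal counts and $r\to\infty$, we have $\Ent\sim n\lg r$ and $\Lambda\sim n\lg^2r$.

Bodini and Durand~\cite{BD} gave an exact sampler that uses $(1+O(1/\log n))\Ent$ random bits and, over a fixed alphabet, $O(n)$ bit operations, both on average.
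It draws a binary word at each node of a Huffman tree, and then \emph{assembles} the output: each node interleaves the subwords of its two children in one sequential scan.
Over a large alphabet with equal counts, the assembly writes about $n\lg^2r$ bits, and they ask whether its cost can be brought down to $O(n\log r)$~\cite[Sec.~7]{BD}.
One could try another tree, compress the subwords, copy or split them, replace them by coded combinations, or give up the economy of random bits.
We show that all this gains at most a constant factor, as long as the sampler has a small memory and rewrites its data in successive passes.

Earlier lower bounds do not cover such samplers.
The bound of Aggarwal and Vitter~\cite{AV} for permuting in external memory treats the records as indivisible.
Farhadi, Hajiaghayi, Larsen and Shi~\cite{FHLS} removed this assumption for sorting under a network coding conjecture, which has since been refuted; see Li, Li and Liu~\cite{LLL}, who obtain faster external sorting algorithms.
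Unconditional bounds are known on tapes, where sorting $N$ bits with a small memory takes $\Omega(\log N)$ head reversals (Grohe, Hernich and Schweikardt~\cite{GS,GHS}; see also Beame and Huynh~\cite{BH}).
Their proofs need a hard input, whereas a sampler has no input, and sampling can be much easier than computing~\cite{Viola}.
For the sampling of permutations, Alekseev et al.~\cite{AGMRS} bound the number of random cells that each letter must probe.
Closest to our setting, Menuhin and Naor~\cite{MN} show that an observer can guess $\Omega(n/S)$ letters of a permutation produced with $S$ bits of memory and no external storage, which is the case of a single pass.
To our knowledge, the following are the first unconditional bounds for this sampling problem that allow many passes and arbitrary encodings.

\begin{theorem}[informal version of \cref{thm:main,cor:first}]\label{thm:intro}
Consider exact samplers for $\W(k)$ with $(\log n)^{O(1)}$ bits of memory and polynomial expected time, in which each pass reads only the two streams written by the previous pass and the last pass prints the word.
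Such a sampler makes on average at least $\frac14\lg r-O(\log\log n)$ passes, and $\lg r+O(\log\log n)$ passes suffice.
If $\Lambda/(n\lg^2\lg n)\to\infty$, the least expected number of bits written lies between $(\frac18-o(1))\Lambda$ and $(\frac12+o(1))\Lambda$; for binary trees of merges with the same bounds on memory and time, it is $(\frac12+o(1))\Lambda$.
\end{theorem}

The restriction on the access to the data is essential.
In the bit-RAM of~\cite{BD}, the Fisher--Yates shuffle~\cite[Sec.~3.4.2]{Knuth} draws a permutation with $O(n\log n)$ bit operations on average.
Our theorem is therefore a limit on the method of~\cite{BD} and on every other method by passes; it is not a lower bound for the unrestricted bit-RAM.

The proof bounds the entropy that the last $d$ passes can add to the word by $O(d+\log\log n)$ bits per letter.
Take a short block of the output.
Following the streams backwards, we find a few time intervals that contain all the random bits on which the block depends.
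Following the streams forwards from these intervals, we find a small part of the output that contains everything these random bits can affect.
Both statements hold once the states of the machine at the ends of the intervals are known.
Someone who knows these states and all the \emph{other} random bits can then compute the rest of the output.
Since the counts are prescribed, this reveals which letters are missing, and the block must be written with these few letters.
But the other random bits say almost nothing about the block, so that its entropy was small in the first place.
The remaining entropy of the word must already be stored in the streams $d$ passes before the end, and summing over $d$ gives the square of the logarithm.
Following monotone dependencies from pass to pass is an idea of~\cite{GS,GHS,BH}, and a conflict between high entropy and distinct letters also underlies~\cite{AGMRS,MN}.
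What we add is the double simulation, which turns these ideas into a bound on the entropy of each block at each depth.

\Cref{sec:samplers} defines the two classes of samplers and states the results.
\Cref{sec:tools} contains two elementary lemmas, \cref{sec:upper} the matching sampler, and \cref{sec:lower} the entropy bound.
The main theorem is deduced in \cref{sec:proof}, and \cref{sec:conclusion} discusses its hypotheses and what it leaves open.

\section{The samplers}\label{sec:samplers}

Let $t\ge2$ and $S\ge1$ be integers.
A \emph{pass machine} with $t$ streams and $S$ bits of memory has a state in $\{0,1\}^S$, whose initial value is fixed, and its run is a sequence of \emph{passes}.
A pass has $t$ input streams and $t$ output streams, which are binary words.
The input streams of the first pass are empty, and those of a later pass are the output streams of the pass before it; older streams are lost.
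When a pass begins, its output streams are empty, and the state determines, for each input stream, whether it will be read forwards or backwards.

In one \emph{step}, the machine performs one of the following actions, determined by its state:
\begin{itemize}[nosep]
\item it reads a fresh fair bit;
\item it reads the next bit of one input stream, or learns that this stream is exhausted;
\item it appends a bit to one output stream;
\item it prints a letter;
\item it does nothing, ends the pass, or halts.
\end{itemize}
The new state is an arbitrary function of the old state and of what has just been read.
All these rules may depend on $k$, so that computation is free.
The \emph{output} is the word printed during the last pass.
We write $R$ for the number of passes, and $V$ for the \emph{traffic}, the total number of bits appended to streams.

A \emph{merge tree} of arity $t$ with $S$ bits of memory is a finite rooted tree in which every node has at most $t$ children.
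Each node carries its own machine as above, with its own random bits, and makes a single pass.
It reads the streams of its children and writes one stream for its parent, except for the root, which prints the output.
Here $R$ is the number of levels of the tree, $V$ is again the total length of the streams, and the steps of all the nodes are added up.

The node words of~\cite{BD} can be drawn letter by letter with $O(\log n)$ bits of memory, as in \cref{sec:upper}, without changing their law.
Their sampler then becomes a merge tree of arity $2$, in which every letter is written with $\lceil\lg(r+1)\rceil$ bits.
Some of these bits are redundant.

\begin{example}\label{ex:code}
Give the letters $\mathtt a,\mathtt b,\mathtt c,\mathtt d$ the codewords $00,01,10,11$, and let $w=\mathtt{cabdbcad}$.
The root obtains $w$ by interleaving $\mathtt{abba}$ and $\mathtt{cdcd}$ according to $10010101$.
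These two subwords take $16$ bits when their letters are written in full.
But the root knows the first bit of each codeword from the stream that it reads, so that the streams $0110$ and $0101$ suffice.
\end{example}

The main theorem says that, for equal counts and to first order, a merge tree can save nothing more.
To state it for all counts, let $\lg^+x=\max(0,\lg x)$ and
\[
\Lambda(x)=\sum_{j=0}^rk_j\Big(\lg^+\frac{j+1}x\Big)^2\quad(x>0),\qquad\eta=\sum_{i=1}^{r+1}\frac1i,
\]
so that $\Lambda=\Lambda(1)$.
Distances between laws are total variation distances, and a run that does not halt counts as an output outside $\W(k)$.

\begin{theorem}\label{thm:main}
Let $t\ge2$, $r\ge1$ and $k_0\ge\dots\ge k_r\ge1$, with sum $n$.
\begin{enumerate}[label=(\roman*)]
\item Consider a pass machine with $t$ streams, and put $\gamma=4$, or a merge tree of arity $t$, and put $\gamma=1$.
Assume that it has $S$ bits of memory, and that its output is at distance at most $\eps$ from the uniform law on $\W(k)$.
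For an integer $\tau\ge n$, let
\begin{equation}\label{eq:sigma}
\sigma=S+5t\lceil\lg(\tau+1)\rceil,\qquad\theta=256\,\sigma\lceil\lg(n+1)\rceil.
\end{equation}
With probability at least $1-\eps-2^{-\sigma/2}$, the run takes more than $\tau$ steps or satisfies both
\begin{equation}\label{eq:lower}
R\ge\frac1\gamma\log_t\frac{r+1}\theta\qquad\text{and}\qquad V\ge\frac{\Lambda(\theta t^\gamma)}{2\gamma\lg t}.
\end{equation}
\item If $t$ is a power of two, there are a pass machine with $t$ streams and a merge tree of arity $t$ whose outputs are exactly uniform on $\W(k)$, which use $O(t\log n)$ bits of memory and $O(n\log^2n)$ steps on average, and which always satisfy
\begin{equation}\label{eq:upper}
R=\big\lceil\log_t\big(\eta(r+1)\big)\big\rceil\qquad\text{and}\qquad V\le\frac{\Lambda\big(1/(t\eta)\big)}{2\lg t}.
\end{equation}
The pass machine reads at most $\Ent+O(\log n)$ fresh bits on average.
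The constants are absolute.
\end{enumerate}
\end{theorem}

When the memory is small enough, the arguments of $\Lambda$ in the two bounds affect only lower-order terms.
\Cref{tab:bounds} displays the result for equal counts.

\begin{corollary}\label{cor:first}
Fix a power of two $t\ge2$ and a constant $C\ge2$, and let $n\to\infty$.
Assume that $S\ge C_0t\lg n$, for a suitable absolute constant $C_0$, and that $\lg S=o\big(\sqrt{\Lambda/n}\big)$; for equal counts, the latter condition means $S=r^{o(1)}$.
Among the exact samplers with $S$ bits of memory and at most $n^C$ steps on average, the least expected traffic is $(1+o(1))\Lambda/(2\lg t)$ for merge trees of arity $t$.
For pass machines with $t$ streams, it lies between $(1-o(1))\Lambda/(8\lg t)$ and $(1+o(1))\Lambda/(2\lg t)$.
\end{corollary}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
sampler & passes or levels & traffic\\
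\midrule
Huffman assembly of~\cite{BD} & $\lg r$ & $n\lg^2r$\\
\cref{alg:level} & $\lg r$ & $\frac12n\lg^2r$\\
every merge tree & $\ge\lg r$ & $\ge\frac12n\lg^2r$\\
every pass machine & $\ge\frac14\lg r$ & $\ge\frac18n\lg^2r$\\
\bottomrule
\end{tabular}
\caption{First-order terms of the expected costs of exact samplers, for $t=2$, equal counts, polynomial expected time, and a memory of at least $2C_0\lg n$ and at most $r^{o(1)}$ bits.}\label{tab:bounds}
\end{table}

For permutations, the orders of magnitude survive with a much larger memory and a large error.
The bound on the passes also transfers to \emph{tape machines} as in~\cite{GS,GHS}.
Such a machine has a fixed number of initially blank Turing tapes over a fixed alphabet, a fair coin and $S$ bits of internal memory, and it leaves its output, written in binary, on its first tape.

\begin{corollary}\label{cor:perm}
Fix $t\ge2$, $0<\delta<1$ and $\eps<1$.
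Consider machines with at most $n^{1-\delta}$ bits of memory that always halt within $n^{O(1)}$ steps, and whose output is at distance at most $\eps$ from a uniform permutation of $n$ letters.
With probability at least $1-\eps-o(1)$, such a pass machine with $t$ streams makes $\Omega(\log n)$ passes and has traffic $\Omega(n\log^2n)$, and such a tape machine makes $\Omega(\log n)$ head reversals.
\end{corollary}

\section{Snapshots and tools}\label{sec:tools}

We write $[t]=\{1,\dots,t\}$, and $H$ and $I$ for the Shannon entropy and the mutual information, whose basic properties~\cite{CT} we use freely.
A \emph{stage} is a pass of a pass machine or a node of a merge tree.
The \emph{depth} of a pass is the number of passes after it, and the depth of a node is its distance to the root.
In both cases the stage of depth $0$ prints the output, and a stage of depth $e$ reads streams written at depth $e+1$.

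Consider a run of at most $\tau$ steps.
The \emph{snapshot} of a stage at a given moment consists of the state, the lengths and reading directions of the input streams, the number of bits read from each input stream and written on each output stream, and the numbers of steps made and of letters printed by this stage.
It takes at most $S+t+(3t+2)\lceil\lg(\tau+1)\rceil\le\sigma$ bits, with $\sigma$ as in~\eqref{eq:sigma}.
One can resume a stage from a snapshot, provided that one is given the random bits and the stream bits that it asks for.
The snapshot tells the position of every bit that is read or written, and when a stream is exhausted.

It is convenient to draw the random bits in advance, as an array $\omega$ with one row for each stage: if the $s$-th step of a stage reads a fresh bit, it receives the $s$-th entry of the row.
This does not change the law of the run.
The runs that halt within $\tau$ steps and have a given value of $R$ involve only a finite array, with $\tau$ columns, whose entries we index by the corresponding steps.
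A law on this finite array is \emph{admissible} for $(k,R)$ if
\begin{enumerate}[label=(A\arabic*)]
\item\label{A:support} every array in its support gives a run that halts within $\tau$ steps, has $R$ passes or levels, and outputs a word of $\W(k)$;
\item\label{A:density} no array has more than $2^\sigma$ times its probability under the uniform law.
\end{enumerate}
Such laws will let us discard the runs that are too long or whose output is wrong.

For $1\le d\le R$, let $X_d$ be the list of the streams written at depth $d$, and $\ell_d$ their total length.
The list $X_R$ is empty, and $V\ge\ell_1+\dots+\ell_R$.
There are at most $t^d$ streams in $X_d$, each of length at most $\tau$.
Describing their lengths and then their contents, we get, under an admissible law,
\begin{equation}\label{eq:streams}
H(X_d)\le t^d\sigma+\E\ell_d.
\end{equation}

Our first lemma says that two complementary sets of almost uniform bits remain almost independent when a short message is revealed, even if this message selects the sets.
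We write $\xi_A$ for the restriction of $\xi$ to a set $A$ of indices, and $\bar A$ for the complement of $A$.

\begin{lemma}\label{lem:split}
Let $\xi\in\{0,1\}^N$, $X$ and $T$ be random variables with finitely many values, such that $H(\xi\mid X)\ge N-\sigma$.
Let $A\subseteq[N]$ be a function of $T$, and let $Y$ be a function of $(X,T,\xi_A)$.
Then
\[
H(Y\mid X)\le H(Y\mid X,T,\xi_{\bar A})+2H(T)+\sigma.
\]
\end{lemma}

\begin{proof}
Since $T$ determines $A$, we have $H(\xi_A\mid X,T)+H(\xi_{\bar A}\mid X,T)\le\E|A|+\E|\bar A|=N$.
On the other hand, $H(\xi\mid X,T)\ge N-\sigma-H(T)$.
Subtracting, and using that $Y$ is a function of $\xi_A$ once $X$ and $T$ are given, we obtain
\[
I(Y;\xi_{\bar A}\mid X,T)\le I(\xi_A;\xi_{\bar A}\mid X,T)\le H(T)+\sigma.
\]
The claim follows from $H(Y\mid X)\le H(T)+I(Y;\xi_{\bar A}\mid X,T)+H(Y\mid X,T,\xi_{\bar A})$.
\end{proof}

The second lemma deals with unequal counts.
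It finds a set of frequent letters whose deletion leaves a word with a large entropy per letter.

\begin{lemma}\label{lem:counts}
Let $M\ge1$ be an integer, let $p=\lceil\lg(n+1)\rceil$, and assume that $r+1>8Mp$.
There is an index $j_0$ such that the counts $k'=(k_{j_0},\dots,k_r)$, with sum $n'$, satisfy
\[
\lg|\W(k')|-n'\lg M\ \ge\ M+\sum_{j=0}^rk_j\lg^+\frac{j+1}{8Mp}.
\]
\end{lemma}

\begin{proof}
The counts $k_0,k_{8M},\dots,k_{8Mp}$ lie between $1$ and $n<2^p$.
Hence there is $j_0=8Mh$, with $0\le h<p$, such that $k_{j_0+8M}\ge\kappa/2$, where $\kappa=k_{j_0}$.
For $j\ge j_0$, put $i=j-j_0+1$.
As the counts are non-increasing, $k_{j_0}+\dots+k_j\ge ik_j$, and the inequality $\binom ab\ge(a/b)^b$ gives
\[
|\W(k')|=\prod_{j\ge j_0}\binom{k_{j_0}+\dots+k_j}{k_j}\ge\prod_{j\ge j_0}i^{k_j}.
\]
The left-hand side of the lemma is therefore at least $\sum_{j\ge j_0}k_j\lg(i/M)$.

The terms with $i\le M$ add up to at least $\kappa\lg(M!/M^M)\ge-\kappa M\lg e$.
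The terms with $M<i\le8M$ are non-negative, and the last $6M$ of them are at least $\kappa/2$ each.
Together, the terms with $i\le8M$ contribute at least $(3-\lg e)\kappa M\ge M$.
If $i>8M$, then $j+1=8Mh+i\le ip$, so that $\lg(i/M)\ge\lg^+\frac{j+1}{8Mp}$.
All the other letters have $j+1\le j_0+8M\le8Mp$, and contribute nothing to the sum in the statement.
\end{proof}

\section{Upper bound: merges of shortened codewords}\label{sec:upper}

In this section, $t$ is a power of two.
The sampler is made of known parts: the tree decomposition of~\cite{BD}, which is a wavelet tree~\cite{GGV}, selection sampling~\cite[Sec.~3.4.2]{Knuth} at each node, and the recycling of random integers~\cite{BD,DS}.
Its purpose is to show how close the lower bounds are to the truth.

Let $d_j=\lceil\log_t(\eta(j+1))\rceil\ge1$ and $D=d_r$.
Since $\sum_jt^{-d_j}\le1$, Kraft's inequality provides a prefix code over the digits $[t]$ in which the letter $j$ has a codeword of length $d_j$.
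The \emph{nodes} are the proper prefixes of the codewords.
For $v\in[t]^*$, let $s_v$ be the total count of the letters whose codeword begins with $v$.
As in \cref{ex:code}, the node $v$ writes its subword with the prefix $v$ removed from every codeword, each digit taking $\lg t$ bits.

Random integers come from the recycling source of~\cite{BD}, which has an integer parameter $g\ge2$ and stores integers $0\le u<m$, with $m=1$ at the start.
The operation \textsc{Absorb}$(y,c)$ changes $(m,u)$ into $(cm,cu+y)$.
The operation \textsc{Draw}$(K)$ first doubles $m$ and appends a fresh bit to $u$, as long as $m<2^gK$.
If now $u<K\lfloor m/K\rfloor$, it returns $u\bmod K$ and replaces $m$ and $u$ by their quotients by $K$; if not, it subtracts $K\lfloor m/K\rfloor$ from both and starts again.

\begin{lemma}[{Bodini and Durand~\cite[Lemma~3.3]{BD}}]\label{lem:source}
Assume that, at each \textsc{Absorb}$(y,c)$, the integer $y$ is uniform on $\{0,\dots,c-1\}$ and independent of $u$, given the data other than $u$ that are kept after this operation.
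Then each \textsc{Draw}$(K)$ is uniform on $\{0,\dots,K-1\}$ given the data other than $u$ kept before it, and the expected number of fresh bits is at most
\[
\E\Big[\sum_{\text{draws}}\lg K-\sum_{\text{absorptions}}\lg c+\lg m_{\mathrm{end}}\Big]+2(g+1)2^{-g}\,\E[\text{number of draws}],
\]
where $m_{\mathrm{end}}$ is the last value of $m$.
\end{lemma}

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{LevelMerge}$(k_0,\dots,k_r)$, with one source of parameter $g=2\lceil\lg n\rceil$}\label{alg:level}
\For(\tcp*[f]{one pass for each $e$}){$e=D-1,D-2,\dots,0$}{
  \For{each node $v$ of length $e$, in lexicographic order}{
    $c_a\leftarrow s_{va}$ for all $a\in[t]$\;
    \While{$c_1+\dots+c_t>0$}{
      $x\leftarrow$\textsc{Draw}$(c_1+\dots+c_t)$\;
      find $a$ and $y$ with $x=c_1+\dots+c_{a-1}+y$ and $0\le y<c_a$\;
      \textsc{Absorb}$(y,c_a)$; forget $x$ and $y$; $c_a\leftarrow c_a-1$\;
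      read from the input stream $a$ the word $z$, possibly empty, such that $vaz$ is a codeword\;
      \lIf{$e=0$}{print the letter whose codeword is $az$}
      \lElse{append $az$ to the output stream named by the last digit of $v$}
    }
  }
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\Cref{alg:level} is a pass machine with $t$ streams and $O(t\log n)$ bits of memory, whose output is uniform on $\W(k)$ and which satisfies~\eqref{eq:upper}.
On average, it reads at most $\Ent+O(\log n)$ fresh bits and makes $O(n\log^2n)$ steps.
\end{theorem}

\begin{proof}
In the pass $e$, the input stream $a$ holds the subwords of the nodes $va$ with $|v|=e$, in lexicographic order.
The node $v$ takes exactly $s_{va}$ shortened codewords from it, so that each node finds the subwords of its children in the right place.

A draw ends by splitting a uniform integer into a quotient and a remainder, and so $x$ is independent of the pair left in the source.
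Given $a$ and the earlier choices of children, $y$ is then uniform and independent of this pair, and \cref{lem:source} applies.
It follows that each sequence of choices at $v$ with the right counts has probability $\prod_as_{va}!/s_v!$, given the choices at the earlier nodes.
A word of $\W(k)$ corresponds to exactly one such sequence at each node, and the product of these probabilities telescopes to $\prod_jk_j!/n!$.

The same telescoping shows that $\sum\lg K-\sum\lg c=\Ent$.
A draw has size at most $n$ and divides $m$ by this size, and the next absorption multiplies $m$ by a number that is not larger.
Hence $m<2^{g+1}n$ throughout, which gives the bound on the memory.
There are at most $nD=O(n\log n)$ draws, so that \cref{lem:source} bounds the expected number of fresh bits by $\Ent+O(\log n)$.

There are $D$ passes.
An occurrence of $j$ is written with $d_j-e$ digits in the pass $e$, for $1\le e<d_j$.
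Since $d_j\lg t\le\lg(t\eta(j+1))$, we get
\[
V=\lg t\sum_jk_j\binom{d_j}2\le\frac1{2\lg t}\sum_jk_j\lg^2\big(t\eta(j+1)\big),
\]
which is~\eqref{eq:upper}.
Finally, $(d_j-1)\lg t\le2\lg n$ shows that $V=O(n\log^2n)$, and the number of steps is at most a constant times the total number of draws, fresh bits and bits written.
\end{proof}

\section{Lower bound: the entropy created by the last passes}\label{sec:lower}

In this section, the array $\omega$ has an admissible law for $(k,R)$, and $w$ is the output, which need not be uniform.
We fix $1\le d\le R$, call the stages of depth less than $d$ \emph{late}, and write $\xi$ for the part of $\omega$ formed by their rows.
We put
\[
(q,q')=\begin{cases}(t^{2d},t^{2d})&\text{for a pass machine,}\\(t^d,1)&\text{for a merge tree,}\end{cases}
\qquad L=7q\sigma,
\]
so that $qq'=t^{\gamma d}$.
We cut $w$ into $\lceil n/L\rceil$ consecutive \emph{blocks} $w_b$, of fixed lengths $1\le L_b\le L$.

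An \emph{interval} is a set, possibly empty, of consecutive steps of one late stage.
Let $J_b$ be the smallest interval that contains the steps printing $w_b$; these intervals are pairwise disjoint.
We move an interval $J$ along the stream $a\in[t]$ in two ways.
\begin{itemize}
\item If $J$ has depth $e\le d-2$, consider the bits that are read from the input stream $a$ during $J$.
We let $\beta_a(J)$ be the smallest interval, of depth $e+1$, that contains the steps at which they were written.
\item If $J$ is an interval of depth $e\ge1$ of a pass machine, consider the bits that are written on the output stream $a$ during $J$.
We let $\varphi_a(J)$ be the smallest interval, of depth $e-1$, that contains all the steps at which one of them is read.
\end{itemize}
When there is no such step, the result is empty.
For a word $\alpha\in[t]^*$, we write $\beta_\alpha$ and $\varphi_\alpha$ for the successive applications of these maps along $\alpha$; the empty word gives the identity.

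The \emph{past} of the block $b$ is the set of steps
\[
A_b=\bigcup_{|\alpha|<d}\beta_\alpha(J_b).
\]
Its \emph{zone} $U_b\supseteq A_b$ is $A_b$ itself for a merge tree, and
\[
U_b=\bigcup_{|\alpha|<d}\ \bigcup_{|\alpha'|\le|\alpha|}\varphi_{\alpha'}\big(\beta_\alpha(J_b)\big)
\]
for a pass machine.
We refer to the terms of these unions as the intervals of the zone, and we let $N_b$ be the number of letters of $w$ printed during $U_b$.

Finally, the \emph{record} $T_b$ lists the initial snapshot of every late stage and, for each interval of the zone, the snapshots just before its first step and just after its last step.
The intervals are listed in a fixed order of their indices $\alpha$ or $(\alpha,\alpha')$, and an empty interval is recorded by $2\sigma$ zeros.
All these objects depend on the run.
Since a snapshot includes the number of steps made, the record determines $A_b$ and $U_b$.

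The first lemma shows that the records are short, that the zones are small on average, and that no stream leads out of a zone.

\begin{lemma}\label{lem:zones}
The following holds for every run in the support of the law.
\begin{enumerate}[label=(\roman*)]
\item Each record $T_b$ has a fixed length of at most $3q\sigma$ bits.
\item $\sum_bN_b\le q'n$.
\item A bit that is written on a stream during $U_b$ is not read outside $U_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a merge tree.
There are at most $\sum_{e<d}t^e\le q$ late stages, and at most $q$ words $\alpha$, which gives (i).
The only interval of depth $0$ in the zone is $J_b$, so that $N_b=L_b$, which gives (ii).
The bits read from the stream $a$ during an interval $J$ are consecutive in this stream.
The child that produced them writes only one stream, from left to right, so that the bits that it writes during $\beta_a(J)$ are exactly these bits.
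They are read during $J$ and at no other time, which gives (iii).

Consider now a pass machine.
It has $d\le q$ late stages, and the number of pairs $(\alpha,\alpha')$ is
\[
\sum_{e<d}t^e\sum_{f\le e}t^f\le2\sum_{e<d}t^{2e}\le\tfrac23t^{2d}\le q,
\]
which gives (i).

For (ii), we claim that $\beta_a$ and $\varphi_a$ send disjoint intervals of a stage to disjoint intervals.
Indeed, a stream is written in one direction and read in one direction, and each of its bits is read at most once.
Two disjoint intervals therefore read, or write, two disjoint factors of the stream $a$.
At the other end of the stream, every access to one of these factors comes before every access to the other, which proves the claim.
It follows that, for each pair $(\alpha,\alpha')$ with $|\alpha|=|\alpha'|$, the intervals $\varphi_{\alpha'}(\beta_\alpha(J_b))$ are pairwise disjoint as $b$ varies, and print at most $n$ letters in all.
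These pairs give all the intervals of depth $0$, and there are at most $q=q'$ of them.

For (iii), let a bit be written on the stream $a$ during an interval $J$ of the zone.
If $J$ has depth $0$, the bit is never read.
Otherwise it can only be read during $\varphi_a(J)$, which is again an interval of the zone.
\end{proof}

We now replay the run twice, once from the random bits in the past of a block, and once from all the other random bits of the late stages.

\begin{lemma}\label{lem:replay}
For each $b$, on the support of the law,
\begin{enumerate}[label=(\roman*)]
\item the block $w_b$ is a function of $(X_d,T_b,\xi_{A_b})$;
\item the multiset of the $N_b$ letters of $w$ printed during $U_b$ is a function of $(X_d,T_b,\xi_{\bar A_b})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we replay the intervals $J=\beta_\alpha(J_b)$ by decreasing depth.
The record gives the snapshot at the start of $J$ and the number of its steps, and its random bits are in $\xi_{A_b}$.
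If $J$ has depth $d-1$, the stream bits that it reads are in $X_d$.
Otherwise, those that it reads from the stream $a$ were written during $\beta_a(J)$.
This interval has already been replayed, so that they are known, together with their positions.
The last interval that we replay is $J_b$, and it prints $w_b$.

For (ii), we replay all the steps of the late stages that lie outside $U_b$, again by decreasing depth.
Take a maximal sequence of consecutive steps of a stage outside $U_b$.
It begins at the start of the stage or just after the last step of an interval of the zone, and in both cases the record contains its initial snapshot.
It ends when the stage ends or when the next step is in $U_b$, which the record also tells.
Since $A_b\subseteq U_b$, its random bits are in $\xi_{\bar A_b}$.
A stream bit that it reads is in $X_d$ if the stage has depth $d-1$.
Otherwise, by \cref{lem:zones}(iii), this bit was written outside $U_b$ by a deeper late stage, at a step that has already been replayed.

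In this way we obtain all the letters of $w$ that are printed outside $U_b$.
By~\ref{A:support}, the letter $j$ occurs $k_j$ times in $w$, and a subtraction gives the number of its occurrences printed during $U_b$.
\end{proof}

This subtraction is the only place where the argument uses that the counts are prescribed.
Comparing the two replays gives the entropy bound.

\begin{theorem}\label{thm:entropy}
Let $\gamma=4$ for a pass machine with $t$ streams, and $\gamma=1$ for a merge tree of arity $t$.
Under every admissible law for $(k,R)$, and for every $1\le d\le R$, the output $w$ satisfies
\[
H(w\mid X_d)\le n\lg\big(32\,\sigma\,t^{\gamma d}\big).
\]
\end{theorem}

\begin{proof}
If $n\le L$, then $H(w)\le\lg n!\le n\lg L$, which is enough.
We assume that $n>L$, so that there are at most $2n/L$ blocks.

Let $N$ be the number of entries of $\xi$, and let $\xi'$ be the rest of $\omega$, with $N'$ entries.
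By~\ref{A:density}, $H(\omega)\ge N+N'-\sigma$.
The list $X_d$ is a function of $\xi'$, and hence
\[
H(\xi\mid X_d)\ge H(\xi\mid\xi')=H(\omega)-H(\xi')\ge N-\sigma.
\]
By \cref{lem:replay}(i), we may apply \cref{lem:split} with $Y=w_b$, $T=T_b$ and $A=A_b$.
By \cref{lem:replay}(ii), the triple $(X_d,T_b,\xi_{\bar A_b})$ determines a multiset of $N_b$ letters.
As $J_b\subseteq U_b$, this multiset contains all the letters of $w_b$, which leaves at most $N_b^{L_b}$ possibilities for the block.
With $H(T_b)\le3q\sigma$ from \cref{lem:zones}(i), we obtain
\[
H(w_b\mid X_d)\le L_b\,\E\lg N_b+6q\sigma+\sigma\le L_b\,\E\lg N_b+L.
\]
In every run, the concavity of the logarithm and \cref{lem:zones}(ii) give
\[
\sum_b\frac{L_b}n\lg N_b\le\lg\Big(\sum_b\frac{L_bN_b}n\Big)\le\lg(Lq').
\]
Summing over the blocks, we conclude that $H(w\mid X_d)\le n\lg(Lq')+2n=n\lg(28\,\sigma qq')$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

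The upper bound is almost contained in \cref{thm:upper}.
For the lower bound, we need an admissible law that is carried by the runs violating~\eqref{eq:lower}.
We obtain it from the common part of their output law and the uniform law, a standard change of measure that Huang~\cite{Huang} also uses for permutations.

\begin{proof}[Proof of \cref{thm:main}]
The pass machine of (ii) is that of \cref{thm:upper}.
To get a merge tree, we give each node of \cref{alg:level} its own stream and its own source.
This changes neither the law of the output, nor $R$, nor $V$.
There are at most $nD$ nodes, and each source wastes $O(\log n)$ fresh bits on average, so that the expected number of steps is still $O(n\log^2n)$.

We turn to (i).
Call a run \emph{cheap} if it halts within $\tau$ steps and violates at least one of the inequalities~\eqref{eq:lower}.
For a fixed integer $R$ and a word $x$, let $\pi_R(x)$ be the probability that the run is cheap, has $R$ passes or levels, and outputs $x$, and put
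\[
Z_R=\sum_{x\in\W(k)}\min\big(\pi_R(x),2^{-\Ent}\big).
\]
The total mass by which the output law exceeds the uniform law is at most $\eps$, and a cheap run has $R\le\tau$.
Therefore
\[
\Prob(\text{cheap})\le\eps+\sum_{x\in\W(k)}\min\Big(\sum_{R\le\tau}\pi_R(x),2^{-\Ent}\Big)\le\eps+\sum_{R\le\tau}Z_R.
\]
Since $\tau\le2^{\sigma/2}$, it is enough to prove that $Z_R<2^{-\sigma}$ for every $R$.

Suppose that $Z_R\ge2^{-\sigma}$.
We define a new law on the finite array $\omega$.
If $\omega$ gives a cheap run with $R$ passes or levels and output $x\in\W(k)$, we multiply its uniform probability by $\min\big(1,2^{-\Ent}/\pi_R(x)\big)/Z_R$; every other array receives probability $0$.
This is an admissible law for $(k,R)$, under which every word is output with probability at most $2^{\sigma-\Ent}$.
Entropies and expectations now refer to this law.

Let $1\le d\le R$ be such that $r+1>\theta t^{\gamma d}$.
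We apply \cref{lem:counts} with $M=32\,\sigma t^{\gamma d}$, for which $8Mp=\theta t^{\gamma d}$, and obtain $j_0$, $k'$ and $n'$.
Let $w'$ be the subword of the output formed by the letters $j\ge j_0$.
All the words of $\W(k')$ have the same number of preimages in $\W(k)$, so that $w'$ takes each value with probability at most $2^\sigma/|\W(k')|$, and
\[
H(w')\ge\lg|\W(k')|-\sigma.
\]
Modify the machine so that it does nothing instead of printing a letter $j<j_0$.
Its streams are unchanged, its output is $w'$, and our law is admissible for $(k',R)$.
\Cref{thm:entropy} gives $H(w'\mid X_d)\le n'\lg M$.
Since $H(X_d)\ge H(w')-H(w'\mid X_d)$, we deduce from~\eqref{eq:streams} and \cref{lem:counts} that
\begin{equation}\label{eq:level}
\E\ell_d\ \ge\ \lg|\W(k')|-n'\lg M-\sigma-t^d\sigma\ >\ \sum_jk_j\lg^+\frac{j+1}{\theta t^{\gamma d}},
\end{equation}
where the last step uses $M>\sigma+t^d\sigma$.

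As $\ell_R=0$, the inequality~\eqref{eq:level} cannot hold for $d=R$.
Hence $r+1\le\theta t^{\gamma R}$, which is the first inequality of~\eqref{eq:lower}.
In particular, every $d\ge1$ with $r+1>\theta t^{\gamma d}$ is smaller than $R$ and satisfies~\eqref{eq:level}, while for all other $d$ the sum on its right-hand side is zero.
Summing over $d$, and comparing the sum of a non-increasing function with its integral, we get
\[
\E V\ge\sum_jk_j\sum_{d\ge1}\lg^+\frac{j+1}{\theta t^{\gamma d}}
\ge\sum_jk_j\int_1^\infty\lg^+\frac{j+1}{\theta t^{\gamma y}}\,dy
=\frac{\Lambda(\theta t^\gamma)}{2\gamma\lg t}.
\]
Some run in the support of the law therefore satisfies both inequalities~\eqref{eq:lower}.
But all these runs are cheap, a contradiction.
\end{proof}

\begin{proof}[Proof of \cref{cor:first}]
We apply \cref{thm:main}(i) with $\eps=0$ and $\tau=\lceil n^{C+1}\rceil$.
By Markov's inequality, the run takes more than $\tau$ steps with probability at most $1/n$, so that~\eqref{eq:lower} holds with probability $1-O(1/n)$.
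Since $\lg^+(y/x)$ and $\lg^+y$ differ by at most $|\lg x|$, the triangle inequality gives
\[
\big|\sqrt{\Lambda(x)}-\sqrt\Lambda\big|\le|\lg x|\sqrt n.
\]
Both $\lg(\theta t^\gamma)$ and $\lg(t\eta)$ are $O(\log S)=o\big(\sqrt{\Lambda/n}\big)$.
Hence $\Lambda(\theta t^\gamma)$ and $\Lambda(1/(t\eta))$ are equivalent to $\Lambda$, and the two parts of \cref{thm:main} give the claim.
\end{proof}

\begin{proof}[Proof of \cref{cor:perm}]
Here $r+1=n$ and $\theta t^4=O(n^{1-\delta}\log n)$.
For large $n$, every letter with $j+1\ge n/2$ satisfies $\lg\frac{j+1}{\theta t^4}\ge\frac\delta2\lg n$, and \cref{thm:main}(i) gives the statement on pass machines.

We simulate a tape machine by a pass machine with two streams for each tape.
The cell under the head is kept in the state, and the cells on its two sides form two stacks.
Each stack is stored in a stream, and one bit of the state tells which end is the top.
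A pass simulates a maximal period during which no head changes direction.
In such a period, each tape only pushes on one of its stacks and only pops from the other.
The first stack is copied from bottom to top when the pass begins, and the pushed cells are appended to the copy.
The second is read from the top, an exhausted stream supplying blanks, and what is left of it is copied when the period ends.
One more pass prints the word written on the first tape.

A run with $\rho$ reversals is thus simulated with at most $\rho+2$ passes, in polynomial time and with $O(\log n)$ more bits of memory.
The bound on the passes gives $\rho=\Omega(\log n)$ with the stated probability.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The time bound enters \cref{thm:main} only through $\lg\tau$, but it cannot be removed from the bound on the passes.
The following example adapts the way in which nondeterministic tape machines guess and check in~\cite[Thm.~8]{GHS}.

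\begin{example}\label{ex:slow}
A \emph{certificate} is a word of $B=(n+1)(r+1)\lceil\lg(n+1)\rceil$ bits, read as $n+1$ vectors of $r+1$ integers.
It is valid if the first vector is $0$, the last one is $k$, and each vector is obtained from the previous one by adding $1$ to one coordinate.
Valid certificates are in bijection with $\W(k)$.

A first pass writes the same sequence of random certificates on two streams, and stops after each certificate with probability $2^{-B}$.
A second pass reads one stream a vector ahead of the other, and writes for each certificate the $n$ letters that it spells, arbitrary if it is invalid, followed by a validity bit.
A third pass reads this stream backwards and prints the mirror image of the first valid word that it meets; if there is none, the machine starts again.
Each certificate is valid with probability at least $2^{-B}$, so that a round succeeds with probability at least $1/2$.
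This is an exact sampler with $O(\log n)$ bits of memory and at most six passes on average, whatever the alphabet, but its expected time is exponential.
\end{example}

For merge trees, the constant in \cref{cor:first} is exact.
For pass machines we have not determined it, and a factor $4$ separates the two bounds.
This factor comes from the forward maps $\varphi_a$, which enlarge both the records and the zones.
We do not know whether splitting and copying streams can really beat the best merge tree to first order.

Two other questions remain.
Our lower bounds say nothing when $r<\theta$, and so they do not tell how many passes are needed for a large fixed alphabet with $O(\log n)$ bits of memory, the constant being independent of the alphabet.
Also, a pass machine must rewrite all the data that it wants to keep, whereas a multitape Turing machine can leave data in place at no cost.
Our bound on the traffic is therefore not a bound on the time of such a machine, and we leave open whether it can sample a permutation in expected time $O(n\log n)$.

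\end{document}
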